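\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Mat}[1]{\boldsymbol{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Unique Solvability of the Type-III Inverse Nonuniform Discrete Fourier Transform on Perturbed Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting a nonuniform discrete Fourier transform (NUDFT) presupposes that the samples determine the coefficients.
In [Y.~Li and J.~Liu, arXiv:2512.03733], a superfast type-III solver was introduced and tested on \(M\times N\) matrices whose frequencies and sample points lie within \(\alpha\) and \(\beta\) spacings of equispaced grids, where \(\alpha,\beta<1/2\).
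These are not Vandermonde matrices, and we ask when all of them have full column rank.
For \(\alpha,\beta>0\), we prove that all the square ones are nonsingular if and only if \(\alpha+\beta\le1/4\).
Beyond this line, exactly singular examples exist in every sufficiently large order.
We then prove that there is an absolute constant \(r_0\) such that \(M\ge N+r_0\) implies full column rank for all \(\alpha,\beta<1/2\).
Additionally, for \(\alpha+\beta N/M\le1/4\) we give a lower bound on the smallest singular value, which is asymptotically optimal as \(N\to\infty\) with \(M/N\to1\).
\end{abstract}

\section{Introduction}

In this paper, we study whether the inverse problem for the type-III \textit{nonuniform discrete Fourier transform} (NUDFT) has a unique solution.
The transform is
\begin{equation*}
f_j=\sum_{k=0}^{N-1}c_k\e^{-2\pi\ii x_j\omega_k},\qquad 0\le j\le M-1,
\end{equation*}
with \(M\ge N\), and its matrix is \(\Mat A(j,k)=\e^{-2\pi\ii x_j\omega_k}\).
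Building on the type-II solver of~\cite{WEB}, Li and Liu~\cite{LL} invert \(\Mat A\) through the type-II matrix \(\Mat B(j,k)=\e^{-2\pi\ii x_jk}\) and a compressed form of \(\Mat H=\Mat B^\dagger\Mat A\).
Their first family of test problems perturbs both grids:
\begin{equation}\label{eq:model}
|\omega_k-k|\le\alpha,\qquad |Mx_j-j|\le\beta,\qquad 0\le\alpha,\beta<1/2.
\end{equation}
They draw the perturbations at random, whereas we allow all of them.
Let \(\cA_{M,N}(\alpha,\beta)\) be the set of resulting matrices.
If \(\alpha=0\) or \(\beta=0\), these are Vandermonde matrices with distinct nodes and have full rank.
Otherwise this argument is unavailable.

\begin{problem}\label{prob}
For which \(\alpha\), \(\beta\), \(M\), and \(N\) does every matrix in \(\cA_{M,N}(\alpha,\beta)\) have full column rank?
\end{problem}

Earlier work on perturbed Fourier matrices treats one perturbed grid.
Kadec's theorem~\cite{Kadec} states that perturbations of size \(\alpha<1/4\) turn the Fourier basis into a Riesz basis.
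Finite analogues appear in~\cite{MS,YT,ADL}.
In~\cite{YT}, the authors prove \(\sigma_{\min}(\Mat B)\ge\sqrt N(\cos\pi\beta-\sin\pi\beta)\) for square \(\Mat B\) and \(\beta<1/4\), and they point out that \(\Mat B\) remains invertible beyond \(1/4\).
Recently, its worst-case conditioning for \(1/4\le\beta<1/2\) was determined up to a logarithmic factor~\cite{CLZ}.
As noted in~\cite{LL}, the bounds of~\cite{YT} have had no type-III counterpart.
Applying Kadec's argument twice gives only a sufficient condition, which for \(\alpha=\beta\) stops near \(0.114\).
For general \(\alpha\) and \(\beta\), the best guarantee of full rank known to us is \(M\ge2N-1\).
It follows, for arbitrary distinct sample points in a unit interval, from the classical count of zeros of exponential sums~\cite[Part~III, Problem~206.2]{PS}.

\subsection{Contributions}

Our first result is an exact threshold in the square case.
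For \(0<\alpha,\beta<1/2\), every matrix in \(\cA_{N,N}(\alpha,\beta)\) is nonsingular for every \(N\) if and only if
\begin{equation*}
\alpha+\beta\le1/4
\end{equation*}
(Theorems~\ref{thm:lower} and~\ref{thm:singular}).
With one perturbed grid, the constant \(1/4\) governs only the growth of condition numbers.
With two, it decides whether finite matrices can be exactly singular.
If \(\alpha+\beta>3/4\), even \(M=N+1\) samples can fail.

Our second result is that a bounded number of extra samples always suffices.
There is an absolute constant \(r_0\) such that, under~\eqref{eq:model}, \(\Mat A\) has full column rank whenever
\begin{equation*}
M\ge N+r_0
\end{equation*}
(Theorem~\ref{thm:rank}).
In particular, the null space of a square matrix has dimension at most \(r_0\), whatever its order.
We do not compute a numerical value of \(r_0\).

The extra samples restore uniqueness but not uniform conditioning.
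If \(N\to\infty\) and \(M/N\to1\), the worst value of \(\sigma_{\min}(\Mat A)/\sqrt M\) tends to the positive part of \(\cos\pi(\alpha+\beta)-\sin\pi(\alpha+\beta)\) (Proposition~\ref{prop:optimal}).

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and recalls some classical tools.
Section~\ref{sec:threshold} establishes the threshold, and section~\ref{sec:rank} proves the existence of \(r_0\).
Section~\ref{sec:solver} relates the results to the solver of~\cite{LL}, and section~\ref{sec:end} lists open questions.
The appendix shows that the singular value bound is optimal.

\section{Preliminaries}\label{sec:pre}

\subsection{Centered indices}

Translating all sample points, or all frequencies, multiplies \(\Mat A\) by a unitary diagonal matrix.
We may therefore take \(j\in\cJ_M\) and \(k\in\cJ_N\) in~\eqref{eq:model}, where
\(\cJ_n=\{-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2\}\).
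Then \(|x_j|<1/2\).
The matrix \(\Mat A\) is rank-deficient exactly when a nonzero sum
\begin{equation}\label{eq:f}
f(x)=\sum_{k\in\cJ_N}c_k\e^{-2\pi\ii\omega_kx}
\end{equation}
vanishes at all sample points.

\subsection{Schur multipliers}

Let \(m(y,s)=\sum_\nu\lambda_\nu\varphi_\nu(y)\varphi_\nu(s)\) with real functions \(\varphi_\nu\), and let \(\circ\) denote the entrywise product.
For every matrix \(\Mat U\) and all points \(y_j,s_k\), we have the standard bound
\begin{equation}\label{eq:schur}
\bigl\|\Mat U\circ[m(y_j,s_k)]\bigr\|_2\le\|\Mat U\|_2\,\sup_y\sum_\nu|\lambda_\nu|\varphi_\nu(y)^2 .
\end{equation}
To see this, write the product as \(\sum_\nu\lambda_\nu\Mat D_\nu\Mat U\Mat D'_\nu\) with diagonal factors, pair it with two unit vectors, and use the Cauchy--Schwarz inequality in \(\nu\).

\subsection{Two maximal inequalities}

For independent uniform signs \(s_n\), complex numbers \(a_n\), and \(L\ge2\), the Salem--Zygmund inequality~\cite[Chapter~6]{Kahane} states that
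\begin{equation}\label{eq:SZ}
\mathbb E\max_{x\in\mathbb R}\Bigl|\sum_{n=0}^{L-1}s_na_n\e^{2\pi\ii nx}\Bigr|\le C\Bigl(\log L\sum_{n=0}^{L-1}|a_n|^2\Bigr)^{1/2}.
\end{equation}
For \(\varphi\) in the Hardy space \(H^2\) of the disc, the Hardy--Littlewood theorem~\cite[Chapter~II]{Garnett} states that
\begin{equation}\label{eq:HL}
\int_0^1\sup_{0\le\rho<1}|\varphi(\rho\e^{2\pi\ii x})|^2\dd x\le C\|\varphi\|_{H^2}^2 .
\end{equation}
Both constants are absolute.

\section{The threshold for nonsingularity}\label{sec:threshold}

\subsection{Motivations}

For \(M=N=2\), take the sample points \(\pm(1+2\beta)/4\) and the frequencies \(\pm(1+2\alpha)/2\).
The determinant vanishes when \((1+2\alpha)(1+2\beta)=2\), for example at \(\alpha=\beta\approx0.207\).
Thus two perturbations that each satisfy Kadec's condition can together destroy uniqueness.
We show that the worst case over all orders depends only on \(\alpha+\beta\).

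\subsection{A lower bound for the smallest singular value}

Each perturbation multiplies the DFT matrix entrywise by a kernel \(\e^{\ii ays}\) with \(|y|,|s|\le1\).
We rescale both rows and columns before comparing this kernel with \(1\).
For \(0\le a\le\pi/4\), define \(m_a\) by
\begin{equation}\label{eq:ma}
\e^{\ii ays}=\frac{\cos ay\,\cos as}{\cos a}\bigl(1+m_a(y,s)\bigr).
\end{equation}
We claim that entrywise multiplication by \(m_a\) has norm at most \(\tan a\).
Since \(m_0=0\), assume \(a>0\).

Every entire function \(\varphi(u)=\sum_n\varphi_nu^n\) satisfies
\begin{equation*}
\varphi(1)\varphi(ys)-\varphi(y)\varphi(s)=\sum_{l<n}\varphi_l\varphi_n(y^l-y^n)(s^l-s^n).
\end{equation*}
Applying this to \(\cos au\) and \(\sin au\) gives
\begin{equation*}
\cos ay\,\cos as\;m_a(y,s)=\ii\cot a\,\sin ay\,\sin as+\sum_{\substack{l<n\\ n-l\text{ even}}}\lambda_{ln}(y^l-y^n)(s^l-s^n),
\end{equation*}
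where \(|\lambda_{ln}|\) equals \(a^{l+n}/(l!\,n!)\) for even \(l\), and \(\cot a\) times this number for odd \(l\).
The identity \(\sum_{l<n}w_lw_n(n-l)^2=\sum w_n\sum n^2w_n-(\sum nw_n)^2\) yields
\begin{equation*}
\sum|\lambda_{ln}|(n-l)^2=(a\sinh a\cosh a+a^2)+\cot a\,(a\sinh a\cosh a-a^2)\le4a,
\end{equation*}
because \(\sinh a\cosh a\le a+a^3\), \(\cot a\le1/a\), and \(a\le1\).
Moreover, \(|y^l-y^n|\le\frac{n-l}2(1-y^2)\).
Hence \(\sum|\lambda_{ln}|(y^l-y^n)^2\le a(1-y^2)\).
By concavity of the sine,
\begin{equation*}
\tan a\cos^2ay-\cot a\sin^2ay=\frac{1}{\sin a\cos a}\int_{a|y|}^a\sin2t\dd t\ge a(1-y^2).
\end{equation*}
Thus the supremum in~\eqref{eq:schur} is at most \(\tan a\) for this expansion of \(m_a\), which proves the claim.

Now suppose \(\gamma:=\alpha+\beta N/M\le1/4\), and split
\begin{equation*}
x_j\omega_k=\frac{jk}M+x_j(\omega_k-k)+(Mx_j-j)\frac kM .
\end{equation*}
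The matrix \(\Mat U=[M^{-1/2}\e^{-2\pi\ii jk/M}]\) has orthonormal columns.
The last two terms produce kernels of the form~\eqref{eq:ma} with parameters
\begin{equation*}
a=\pi\alpha\,\frac{M-1+2\beta}M,\qquad b=\pi\beta\,\frac{N-1}M .
\end{equation*}
Here \(a+b\le\pi\gamma\), with strict inequality when \(\gamma>0\).
Consequently,
\begin{equation*}
\frac{\Mat A}{\sqrt M}=\frac{\Mat D_1(\Mat U+\Mat E)\Mat D_2}{\cos a\cos b},\qquad\|\Mat E\|_2\le\tan a+\tan b+\tan a\tan b,
\end{equation*}
where \(\Mat D_1,\Mat D_2\) are diagonal with entries at least \(\cos a\cos b\).
It follows that
\begin{equation*}
\frac{\sigma_{\min}(\Mat A)}{\sqrt M}\ge\cos a\cos b\,(1-\tan a-\tan b-\tan a\tan b)=\cos(a+b)-\sin(a+b)>0.
\end{equation*}
The exponential series and~\eqref{eq:schur} also give \(\|\Mat A\|_2\le\sqrt M\e^{a+b}\).
We have proved the following.

\begin{theorem}\label{thm:lower}
Let \(0\le\alpha,\beta<1/2\), \(M\ge N\), and \(\gamma=\alpha+\beta N/M\le1/4\).
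Then every \(\Mat A\in\cA_{M,N}(\alpha,\beta)\) has full column rank, and the singular values of \(\Mat A/\sqrt M\) lie in \([\cos\pi\gamma-\sin\pi\gamma,\ \e^{\pi\gamma}]\).
\end{theorem}

\subsection{Rank-deficient matrices}

In this section, \(0<\alpha,\beta<1/2\), \(r=M-N\in\{0,1\}\), and \(\alpha+\beta>1/4+r/2\).
Constants may depend on \(\alpha\) and \(\beta\).
Put \(\tau=(r+1)/2\) and \(\mathcal S=\{z\ne0:|\arg z|<\pi\beta\}\).

It suffices to find one finite sum, independent of \(N\), such that
\begin{equation}\label{eq:G}
G(x)=\sum_{n=0}^{L-1}g_n\e^{2\pi\ii\nu_nx},\qquad\nu_n\in\{n+\tau-\alpha,\ n+\tau+\alpha\},\qquad G\bigl([-\tfrac12,\tfrac12]\bigr)\subset\mathcal S .
\end{equation}
Indeed, let \(N\ge2L\), fix \(j_0\in\cJ_M\), and put \(f(x)=\im\bigl(\e^{-\pi\ii(Mx-j_0)}G(x)\bigr)\) for real \(x\).
Its frequencies \(\pm(M/2-\nu_n)\) lie within \(\alpha\) of the distinct indices \(\pm(\frac{N-1}2-n)\in\cJ_N\).
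So \(f\) has the form~\eqref{eq:f}, with \(\omega_k=k\) and \(c_k=0\) at the unused indices.
At \(x=(j\pm\beta)/M\) with \(j\in\cJ_M\), we have
\begin{equation*}
f(x)=(-1)^{j-j_0}|G(x)|\sin\bigl(\arg G(x)\mp\pi\beta\bigr).
\end{equation*}
These two values have opposite signs, and we choose \(x_j\) to be a zero between them.

We construct \(G\) in two steps.
First we allow both values of each \(\nu_n\), and then we select one of them at random.
Since \(0<\tau-\alpha<\beta+1/4\), there is a \(q\in(0,1/2)\) for which \(\mu=\tau-\alpha-q/2\) satisfies \(|\mu|<\beta\).
Let \(h(z)=(1+z)^{-q}=\sum_nh_nz^n\), so that \(|h_n|\le C(n+1)^{q-1}\).
The function
\begin{equation*}
\e^{2\pi\ii(\tau-\alpha)x}h(\e^{2\pi\ii x})=\e^{2\pi\ii\mu x}(2\cos\pi x)^{-q}
\end{equation*}
maps \((-\frac12,\frac12)\) into \(\mathcal S\) but is singular at the endpoints.
Such functions go back to Levinson's examples~\cite{Levinson}.
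We move both singularities out of the interval.

Fix \(\eta>0\) with \(\pi|\mu|+\eta<\pi\beta\).
For \(0<\varepsilon<1/4\), define
\begin{gather*}
z_\pm=\e^{2\pi\ii(x\mp\varepsilon+\ii\eta\varepsilon)},\qquad h_\pm=h(z_\pm),\qquad
\chi(x)=\frac{\e^{4\pi\ii\alpha x}-\e^{-2\pi\ii\alpha}}{2\ii\sin2\pi\alpha},\\
G_\varepsilon(x)=\e^{2\pi\ii(\tau-\alpha)x}\bigl(\chi h_++(1-\chi)h_-\bigr).
\end{gather*}
Note that \(\chi(\frac12)=1\) and \(\chi(-\frac12)=0\).
Since \(|z_+-z_-|\le4\pi\varepsilon\) and \(|1+z_\pm|\ge1-\e^{-2\pi\eta\varepsilon}\), the ratio \(h_-/h_+\) is bounded uniformly in \(x\) and \(\varepsilon\).
As \(\varepsilon\to0\), it tends to \(1\) uniformly on compact subsets of \([0,\frac12)\).
Therefore \(\chi h_++(1-\chi)h_-=(1+o(1))h_+\) uniformly on \([0,\frac12]\).
On this interval, \(h_+=\e^{-\pi\ii q\xi}(2\cos\pi\xi)^{-q}\) with \(\xi=x-\varepsilon+\ii\eta\varepsilon\), and
\begin{equation*}
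|\arg\cos\pi\xi|\le|\tan\pi(x-\varepsilon)|\tanh\pi\eta\varepsilon\le\pi\eta\varepsilon\cot\pi\varepsilon\le\eta .
\end{equation*}
Thus \(|\arg G_\varepsilon|\le\pi|\mu|+\eta+o(1)\) and \(|G_\varepsilon|\ge2^{-q}-o(1)\).
The same holds on \([-\frac12,0]\), with the roles of \(h_+\) and \(h_-\) exchanged.
Hence there is a \(\delta>0\) such that, for all small \(\varepsilon\), the set \(G_\varepsilon([-\frac12,\frac12])\) is at distance more than \(3\delta\) from \(\mathbb C\setminus\mathcal S\).

For the second step, write \(e_n^\pm(x)=\e^{2\pi\ii(n+\tau\pm\alpha)x}\) and \(w=\e^{2\pi\varepsilon(\ii-\eta)}\).
Then
\begin{equation*}
G_\varepsilon=\sum_{n\ge0}(a_ne_n^-+b_ne_n^+),\qquad b_n=h_n\frac{\bar w^n-w^n}{2\ii\sin2\pi\alpha},\qquad a_n=h_nw^n-\e^{-2\pi\ii\alpha}b_n .
\end{equation*}
We have \(|a_n|+|b_n|\le C(n+1)^{q-1}|w|^n\), and \(b_n\to0\) as \(\varepsilon\to0\) for each fixed \(n\).
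In the spirit of Maurey's empirical method~\cite{Pisier}, take independent uniform signs \(s_n\) and set
\begin{equation*}
G=\sum_{n<T}a_ne_n^-+\sum_{T\le n<L}\bigl((1+s_n)a_ne_n^-+(1-s_n)b_ne_n^+\bigr).
\end{equation*}
Only one frequency occurs for each \(n\), and
\begin{equation*}
G-G_\varepsilon=\sum_{T\le n<L}s_n(a_ne_n^--b_ne_n^+)-\sum_{n<T}b_ne_n^+-\sum_{n\ge L}(a_ne_n^-+b_ne_n^+).
\end{equation*}
By~\eqref{eq:SZ} on dyadic blocks, the expected maximum of the first sum is at most
\begin{equation*}
C\sum_{l\ge0}(2^lT)^{q-1/2}\sqrt{\log(2^{l+1}T)},
\end{equation*}
uniformly in \(\varepsilon\) and \(L\).
Because \(q<1/2\), we can choose \(T\) to make this at most \(\delta\).
We then choose \(\varepsilon\), and after it \(L\), so that the second and third sums are each bounded by \(\delta\).
Some choice of signs now satisfies~\eqref{eq:G}, which proves the next theorem.

\begin{theorem}\label{thm:singular}
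Let \(0<\alpha,\beta<1/2\) and \(r\in\{0,1\}\), and suppose \(\alpha+\beta>1/4+r/2\).
Then \(\cA_{N+r,N}(\alpha,\beta)\) contains a rank-deficient matrix for every sufficiently large \(N\).
\end{theorem}

\section{Full rank with a bounded number of extra samples}\label{sec:rank}

In this section, we translate the sample points by \(1/2\), so that each interval \((\frac{j-1}M,\frac jM)\), \(1\le j\le M\), contains exactly one of them.
We suppose that a nonzero sum~\eqref{eq:f} vanishes at all of them, with \(r=M-N\ge3\), and we show that \(r\) is bounded.
The letter \(C\) denotes absolute constants, also in exponents.
We write \(y=\im x\).

\subsection{Motivations}

Define
\begin{equation*}
S(x)=\prod_j2\sin\pi(x-x_j),\qquad g=f/S .
\end{equation*}
The function \(g\) is analytic on the closed strip \(0\le\re x\le1\).
For unperturbed frequencies it is periodic up to sign and decays as \(|y|\to\infty\), so it vanishes by Liouville's theorem.
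In general, its values near \(0\) and near \(1\) do not match.

We restore periodicity with a Volterra operator, analogous to the transformation operators of Sturm--Liouville theory~\cite{Marchenko}.
This operator does not preserve zeros.
However, on functions bounded by a large negative power of the distance to an endpoint, it acts almost as a multiplication.
The two ends can then be glued by a Cauchy integral, as in the Cauchy--Heine construction~\cite{Balser}.

\subsection{Reduction to unperturbed frequencies}

In the upper half-plane, put
\begin{equation*}
\Sigma(x)=\e^{\pi\ii Mx}S(x),\qquad F(x)=\Sigma(x)g(x)=\sum_kc_k\e^{\ii t_kx},\qquad t_k=\pi M-2\pi\omega_k .
\end{equation*}
Up to a unimodular constant, \(\Sigma\) is the exponential of \(\varphi=\sum_j\log(1-\e^{2\pi\ii(x-x_j)})\).
The function \(t\mapsto\arg(1-\e^{2\pi\ii(x-t)})\) has mean zero and total variation at most \(2\pi\) on \([0,1]\).
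Comparing the sum with the integral cell by cell gives \(|\im\varphi|\le2\pi\).

As a function of \(\e^{2\pi\ii x}\), \(\varphi\) vanishes at the origin and therefore has \(H^2\) norm at most \(C\).
By~\eqref{eq:HL}, we can fix \(b\in[\frac13,\frac23]\) such that
\begin{equation}\label{eq:b}
C^{-1}\le|\Sigma(b+\ii y)|\le C\qquad(y>0).
\end{equation}
The gradient estimate for bounded harmonic functions gives \(|\Sigma'/\Sigma|\le C/y\).
Integrating along vertical and horizontal segments, and using~\eqref{eq:b} and periodicity for the second inequality, we obtain
\begin{equation}\label{eq:Sigma}
\Bigl|\frac{\Sigma(z)}{\Sigma(x)}\Bigr|\le C\Bigl(\frac{\max(|x|,|z|)}{\min(\im x,\im z)}\Bigr)^C,\qquad
|\Sigma(x)|^{\pm1}\le Cy^{-C}\quad(0<y\le2).
\end{equation}

The unperturbed values \(t_k^0=\pi M-2\pi k\) are \(\pi(r+1)+2\pi n\) for \(0\le n<N\), and \(|t_k-t_k^0|<\pi\).
Define
\begin{equation*}
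R(t)=\prod_k\frac{1-t/t_k}{1-t/t_k^0},\qquad\varrho(\lambda)=R(-\lambda)>0\quad(\lambda\ge0).
\end{equation*}
We have \(R'/R=\sum_k\int_{t_k^0}^{t_k}(t-v)^{-2}\dd v\), with disjoint intervals of integration in \(\mathbb R_+\).
Hence
\begin{equation}\label{eq:logder}
\Bigl|\frac{R'(t)}{R(t)}\Bigr|\le\frac{\pi}{\operatorname{dist}(t,\mathbb R_+)},\qquad
\Bigl|\frac{\varrho'(\lambda)}{\varrho(\lambda)}\Bigr|\le\sum_{n\ge0}\frac{\pi}{(\lambda+\pi r+2\pi n)^2}\le\frac1{2(\lambda+1)} .
\end{equation}
Since \(\varrho(0)=1\), the second inequality implies
\begin{equation}\label{eq:rho}
\varrho(\lambda)^{\pm1}\le(1+\lambda)^{1/2},\qquad
\varrho(\lambda)\le\max(\lambda/\lambda',\lambda'/\lambda)^{1/2}\varrho(\lambda').
\end{equation}

Write \(R(t)=R(\infty)+\sum_ka_k/(t-t_k^0)\), where the sum runs over the poles of \(R\).
For an entire function \(P\), define
\begin{equation*}
VP(x)=R(\infty)P(x)+\int_x^bK(z-x)P(z)\dd z,\qquad K(u)=-\ii\sum_ka_k\e^{-\ii t_k^0u}.
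\end{equation*}
Direct integration shows that \(V\) maps \(\e^{\ii tx}\) to \(R(t)\e^{\ii tx}\) plus a combination of the \(\e^{\ii t_k^0x}\).
Since \(R(t_k)=0\) unless \(t_k=t_k^0\), we get
\begin{equation}\label{eq:periodic}
\widetilde F:=VF=\e^{\pi\ii(r+1)x}\cdot\bigl(\text{a polynomial in }\e^{2\pi\ii x}\bigr).
\end{equation}
Direct integration also gives
\begin{equation}\label{eq:laplace}
R(t)=R(\infty)+\int_0^\infty K(u)\e^{\ii tu}\dd u
\end{equation}
along any ray in the closed lower half-plane on which \(\e^{\ii tu}\) decays.
In the variable \(b-x\), the operator \(V\) is thus a convolution with Laplace symbol \(R\).
Its inverse is the operator built in the same way from \(1/R\).

Finally, \(K(u)=-\frac1{2\pi}\oint R(t)\e^{-\ii tu}\dd t\).
For \(\im u<0\), deform the contour to the curve \(\operatorname{dist}(t,\mathbb R_+)=1/|u|\).
On this curve, \(|R(t)|\le C\varrho(1/|u|)|tu|^C\), by integrating~\eqref{eq:logder} along the negative axis and a circular arc.
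Also \(|\e^{-\ii tu}|\le C\e^{-|t||\im u|}\) there.
Therefore
\begin{equation}\label{eq:K}
|K(u)|\le C\,\frac{\varrho(1/|u|)}{|u|}\Bigl(\frac{|u|}{|\im u|}\Bigr)^C\qquad(\im u<0).
\end{equation}
The same estimates hold for \(1/R\), with \(1/\varrho\) in place of \(\varrho\).

\subsection{Estimates for the Volterra operator}

Let \(0\le\re x\le1\) and \(0<y\le1\).
Let \(\Delta_x\) be the closed disc of radius \(y/2\) about \(x\).
With \(u_0=(1-\ii)y/4\), let \(\Gamma_x\) be the polygonal path
\begin{equation*}
x\;\to\;x+u_0\;\to\;b+3\ii y/4\;\to\;b .
\end{equation*}
If \(\e^{\ii tu}\) decays on the ray through \(u_0\), then~\eqref{eq:laplace} gives
\begin{equation}\label{eq:split}
\begin{aligned}
VP(x)-R(t)P(x)={}&\int_0^{u_0}K(u)\bigl(P(x+u)-\e^{\ii tu}P(x)\bigr)\dd u\\
&-P(x)\int_{u_0}^{\infty}K(u)\e^{\ii tu}\dd u+\int_{x+u_0}^bK(z-x)P(z)\dd z .
\end{aligned}
\end{equation}
The last integral follows \(\Gamma_x\), and in it \(|K|\le Cy^{-C}\).

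First take \(t=-1\).
In the first integral, \(|K(u)|\le C|u|^{-3/2}\), and by Cauchy's estimate the difference is at most \(C(|u|/y)\max_{\Delta_x}|P|\).
Hence
\begin{equation}\label{eq:crude}
|VP(x)|\le Cy^{-C}\Bigl(\max_{\Delta_x}|P|+\int_{\Gamma_x}|P||\mathrm dz|\Bigr).
\end{equation}
For \(x=b+\ii y\), use instead the vertical path, the ray through \(-\ii\), and \(t=-1/y\).
The difference is then at most \(C(|u|/y)\max_{\Delta_x\cup[b,x]}|P|\) on the whole path, and so
\begin{equation}\label{eq:vertical}
|VP(b+\ii y)|\le Cy^{-1/2}\max_{\Delta_x\cup[b,x]}|P| .
\end{equation}

We need a finer estimate near the endpoint \(0\).
Let \(0<\arg x\le\pi/6\) and \(2|x|\le d\le1/4\).
Assume that, for some \(\Lambda>0\) and an absolute constant \(m\),
\begin{equation}\label{eq:hyp}
|P(z)|\le\Lambda\,|z/x|^m|z|^{-p}\qquad\text{for }z\in\Delta_x\cup\Gamma_x\text{ with }|z|\le d .
\end{equation}
Take \(t=\ii p/x\) in~\eqref{eq:split}, and put \(w=u/x\), where \(u=z-x\) in the last integral.
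On the ray and on the horizontal leg we have \(|\arg w|\le5\pi/12\), so \(\re w\ge|w|/4\).
Thus both \(|1+w|^{-1}\) and \(|\e^{-w}|\) are at most \((1+|w|/4)^{-1}\).
On the first leg, it follows that
\begin{equation*}
|(1+w)^{-p}-\e^{-pw}|\le Cp|w|^2(1+|w|/4)^{-p}\le C|w|(1+|w|/4)^{-p/2}.
\end{equation*}
Together with Cauchy's estimate for \(z^pP(z)\) on \(\Delta_x\), this gives
\begin{equation*}
|P(x+u)-\e^{-pw}P(x)|\le C\Lambda|x|^{-p}\,\frac{|u|}y\,(1+|w|/4)^{-p/2}.
\end{equation*}
In the other two integrals we have \(|\im u|\ge y/4\).
Suppose that \(p\) exceeds a suitable absolute constant.
By~\eqref{eq:K} and~\eqref{eq:hyp}, all three integrands, except on the part of \(\Gamma_x\) with \(|z|>d\), are then bounded by
\begin{equation*}
C(|x|/y)^C\Lambda|x|^{-p-1}\varrho(1/|u|)\bigl(1+|u|/(4|x|)\bigr)^{-p/2}.
\end{equation*}
Moreover, \(|\mathrm du|\le\sqrt2\dd|u|\) on these paths, and~\eqref{eq:rho} gives
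\begin{equation*}
\int_0^\infty\varrho(1/\lambda)\bigl(1+\lambda/(4|x|)\bigr)^{-p/2}\dd\lambda\le C\,\frac{|x|}p\,\varrho(p/|x|).
\end{equation*}
We record the outcome.

\begin{proposition}\label{prop:V}
Let \(p\) exceed a sufficiently large absolute constant, let \(0<\arg x\le\pi/6\) and \(2|x|\le d\le1/4\), and let the entire function \(P\) satisfy~\eqref{eq:hyp}.
Then
\begin{equation*}
|VP(x)-R(\ii p/x)P(x)|\le\frac Cp\Bigl(\frac{|x|}y\Bigr)^C\varrho(p/|x|)\,\Lambda|x|^{-p}+Cy^{-C}\int_{\Gamma_x\cap\{|z|>d\}}|P||\mathrm dz| .
\end{equation*}
This estimate and~\eqref{eq:crude} also hold with \(V^{-1},1/R,1/\varrho\) in place of \(V,R,\varrho\).
\end{proposition}

The mirror-image path gives the same estimates at the endpoint \(1\), in the local coordinate \(x-1\).

\subsection{Gluing the two endpoints}

Fix a large absolute constant \(p\) such that \(p-\frac12\) is an integer.
Constants that depend on \(p\) are written \(C_p\), while \(C\) remains independent of \(p\).
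Suppose, for a contradiction, that there is a sequence of examples with \(r\to\infty\).

Put \(R_+(s)=R(\ii p/s)\), \(\varrho_+=\varrho\), and \(\Psi_+=\widetilde F/\Sigma\).
By~\eqref{eq:periodic}, \(\Psi_+(1+s)=(-1)^{r+1}\Psi_+(s)\).
The sum \(\overline{f(\bar x)}\) also has admissible frequencies and vanishes at the sample points.
Apply the same construction to it, and reflect the resulting functions by \(P\mapsto\overline{P(\bar s)}\).
This defines \(R_-\), \(\varrho_-\), and \(\Psi_-\).
Each estimate below then has a counterpart in the lower half-plane.

The zeros and poles of \(R_\pm\) lie on \(\pm\ii\mathbb R_+\).
By~\eqref{eq:logder}, at angular distance at least \(\pi/3\) from this ray,
\begin{equation}\label{eq:Rpm}
C^{-1}\varrho_\pm(p/|s|)\le|R_\pm(s)|\le C\varrho_\pm(p/|s|).
\end{equation}
Let \(\vartheta(s)\in[0,\pi/2]\) be the angle between \(s\) and the real axis.
On the double sector
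\(D=\{s:0<|s|\le\frac9{10},\ \vartheta(s)\le\pi/6\}\), define
\begin{equation*}
h(s)=\begin{cases}g(s),&\re s>0,\\(-1)^{r+1}g(1+s),&\re s<0.\end{cases}
\end{equation*}
In each example, \(R_+R_-h\) is bounded near \(0\) and is not identically zero.
We may therefore scale \(f\) so that
\begin{equation}\label{eq:norm}
\max_{s\in D}|s|^p|R_+R_-h|(s)=1 .
\end{equation}

\paragraph{Decay away from the endpoints.}
By~\eqref{eq:rho}, \eqref{eq:Rpm}, and~\eqref{eq:norm}, we have \(|h(s)|\le C_p|s|^{-p-1}\) on \(D\).
Consider the triangle
\begin{equation*}
\mathcal T=\{x:0<y\le\tan(\pi/12)\min(\re x,1-\re x)\}.
\end{equation*}
For \(x\) in its left half, \(\Delta_x\cup\Gamma_x\subset D\), and the right half is symmetric.
Thus \eqref{eq:b}, \eqref{eq:Sigma}, \eqref{eq:crude}, and~\eqref{eq:vertical} give
\begin{equation}\label{eq:bulk}
\begin{aligned}
|\widetilde F(x)|&\le C_p\,y^{-C}\min(|x|,|1-x|)^{-p-1}&&(x\in\mathcal T),\\
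|\widetilde F(b+\ii y)|&\le C_p\,y^{-1/2}&&(0<y\le1/12).
\end{aligned}
\end{equation}
For a suitable integer \(n\) depending only on \(p\), the function \(|\widetilde F(x)||1-\e^{2\pi\ii x}|^n\) is at most \(C_p\) on the two upper sides of \(\mathcal T\).
It is periodic and subharmonic, and it tends to \(0\) as \(y\to\infty\).
So it is also at most \(C_p\) above \(\mathcal T\).
Hence \(|\widetilde F(x)|\le C_py^{-C_p}\) for all \(0<y\le2\).
The maximum principle for the polynomial in~\eqref{eq:periodic}, applied above height \(y/2\), improves this to
\begin{equation*}
|\widetilde F(x)|\le C_p\,y^{-C_p}\e^{-\pi ry/2}.
\end{equation*}

Thus \(\widetilde F\) and \(\Psi_+\) tend to \(0\) locally uniformly for \(0<y\le2\).
Apply~\eqref{eq:crude} to \(F=V^{-1}\widetilde F\), using the second line of~\eqref{eq:bulk} on the part of the path near \(b\).
This shows that \(g\to0\) locally uniformly on the part of the strip with \(0<|y|\le1\).
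Since \(g\) is uniformly bounded near each point of \((0,1)\), Vitali's theorem extends the convergence across this interval.
In particular,
\begin{equation}\label{eq:hsmall}
h\to0\quad\text{uniformly on }D\cap\{|s|\ge d\},\quad\text{for each fixed }d>0 .
\end{equation}

\paragraph{Matching near the endpoints.}
Let \(0<\arg x\le\pi/12\) and \(|x|\le1/8\).
By~\eqref{eq:Sigma}, \eqref{eq:rho}, \eqref{eq:Rpm}, and~\eqref{eq:norm}, the function \(P=F\) satisfies~\eqref{eq:hyp} with \(d=1/4\) and
\begin{equation*}
\Lambda=C(|x|/y)^C\,|\Sigma(x)|/|R_+(x)R_-(x)| .
\end{equation*}
Apply Proposition~\ref{prop:V} and multiply by \(|R_-(x)/\Sigma(x)|\).
The last term becomes at most \(C_py^{-C}\), with an exponent independent of \(p\).
As \(p\) is large, the first term absorbs it for \(|x|\le d_0\), where \(d_0\le1/8\) depends only on \(p\).
Together with the mirror-image estimate, this gives
\begin{equation}\label{eq:jump}
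|R_-\Psi_+-R_+R_-h|(s)\le\frac Cp\Bigl(\frac{|s|}{\im s}\Bigr)^C|s|^{-p}
\qquad(\im s>0,\ \vartheta(s)\le\pi/12,\ |s|\le d_0).
\end{equation}

The four rays \(\vartheta=\pi/24\) cut the disc \(|s|\le d_0\) into four sectors.
Define \(\Phi\) to be \(R_+R_-h\) on the left and right sectors, \(R_-\Psi_+\) on the upper one, and \(R_+\Psi_-\) on the lower one.
Each piece is analytic, and it is bounded near \(0\) because \(S(0)\ne0\).
By~\eqref{eq:jump}, the jumps across the rays are at most \((C/p)|z|^{-p}\).
On the circle \(|z|=d_0\), \(\Phi\) tends uniformly to \(0\).

Let \(\im s>0\), \(\vartheta(s)\ge\pi/12\), and \(|s|\le d_0/2\).
Add the Cauchy integrals of \(z^{p-1/2}\Phi(z)/(z-s)\) over the four sector boundaries.
Since \(z^{p-1/2}\) is a polynomial, only the jumps and the circle contribute, and
\begin{equation*}
|s^{p-1/2}\Phi(s)|\le\frac Cp\int_0^\infty\frac{\mathrm d\lambda}{\sqrt\lambda\,(\lambda+|s|)}+o(1)\le\frac Cp|s|^{-1/2}+o(1),
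\end{equation*}
uniformly in \(s\).
For large \(r\) we conclude that
\begin{equation}\label{eq:Psi}
|s|^p|R_-\Psi_+|(s)\le C/p\qquad(\im s>0,\ \vartheta(s)\ge\pi/12,\ |s|\le d_0/2).
\end{equation}

\paragraph{Returning to the original sum.}
By~\eqref{eq:norm}, \eqref{eq:jump}, and~\eqref{eq:Psi},
\begin{equation*}
|R_-\Psi_+|(z)\le C(|z|/\im z)^C|z|^{-p}\qquad(\im z>0,\ |z|\le d_0/2).
\end{equation*}
Let \(\arg x=\pi/6\) and \(|x|\le d_1\), where \(d_1\le d_0/4\) is small and depends only on \(p\).
Then \(P=\widetilde F=\Sigma\Psi_+\) satisfies~\eqref{eq:hyp} with \(d=d_0/2\) and \(\Lambda=C|\Sigma(x)/R_-(x)|\).
By~\eqref{eq:bulk}, the integral of \(|\widetilde F|\) over the rest of \(\Gamma_x\) is at most \(C_p|x|^{-C}\).
Proposition~\ref{prop:V} for \(V^{-1}\), multiplied by \(|x^pR_+R_-/\Sigma|\), yields
\begin{equation*}
|x|^p|R_+R_-h-R_-\Psi_+|(x)\le C/p+C_p|x|^{p-C}.
\end{equation*}
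Choose \(d_1\) so that the last term is at most \(1/p\).
With~\eqref{eq:Psi}, we obtain \(|s|^p|R_+R_-h|\le C/p\) on this boundary ray of \(D\) for \(|s|\le d_1\).
The other three rays are treated in the same way.

The constant \(C\) does not depend on \(p\), so we may assume that \(p>2C\).
On the remainder of \(\partial D\), the function \(|s|^p|R_+R_-h|\) tends uniformly to \(0\) by~\eqref{eq:hsmall}.
For large \(r\), the maximum principle on each half of \(D\) bounds it by \(1/2\).
This contradicts~\eqref{eq:norm}, so \(r\) is bounded by an absolute constant.
Applying the conclusion to the leading columns of \(\Mat A\) gives the rank bound in the following theorem.

\begin{theorem}\label{thm:rank}
There is an absolute constant \(r_0\) such that, for all \(0\le\alpha,\beta<1/2\) and \(M\ge N\), every \(\Mat A\in\cA_{M,N}(\alpha,\beta)\) satisfies
\(\operatorname{rank}\Mat A\ge\min(N,M-r_0)\).
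In particular, \(\Mat A\) has full column rank if \(M\ge N+r_0\).
\end{theorem}

\section{Consequences for the direct solver}\label{sec:solver}

When \(M=N\), the solver of~\cite{LL} compresses and inverts \(\Mat H=\Mat B^{-1}\Mat A\).
If \(\alpha+\beta<1/4\), Theorem~\ref{thm:lower} applies to both \(\Mat A\) and \(\Mat B\), so the condition number of \(\Mat H\) is bounded independently of \(N\).
If \(\alpha,\beta<1/4<\alpha+\beta\), then \(\Mat B\) and the type-I matrix with the same frequencies are still uniformly well conditioned.
Nevertheless, \(\Mat H\) can be exactly singular by Theorem~\ref{thm:singular}.
Checking the two grids separately therefore does not certify the solver.

One experiment in~\cite{LL} uses \(M=4N\), \(\alpha=0.1\), and \(\beta=0.4\).
Here \(\gamma=0.2\), and Theorem~\ref{thm:lower} bounds the condition number of \(\Mat A\) by \(8.5\) for every \(N\) and every perturbation.
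This is consistent with the constant iteration count reported there.

\section{Conclusions and future work}\label{sec:end}

For perturbation sizes \(0<\alpha,\beta<1/2\), we have shown that \(N\) samples determine \(N\) coefficients, for all \(N\) and all perturbations, exactly when \(\alpha+\beta\le1/4\).
For all these sizes, \(N+r_0\) samples suffice.
The following questions remain open.
\begin{itemize}
\item The least value of \(r_0\).
Theorem~\ref{thm:singular} shows that \(r_0\ge2\).
We do not know whether \(3/4\) is the exact threshold for \(M=N+1\).
\item Invertibility of \(\Mat B^\dagger\Mat A\) for \(M>N\).
Full rank of \(\Mat A\) is necessary for it, but our results do not show that it is sufficient.
\item The worst-case rate at which \(\sigma_{\min}(\Mat A)/\sqrt M\) decays when \(M-N\ge r_0\) is fixed and \(\alpha+\beta>1/4\).
\end{itemize}

\appendix
\section{Optimality of the singular value bound}

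Let \(N\to\infty\) with \(M/N\to1\), and first assume \(\alpha+\beta\le1/4\).
Take \(x_j=(1-2\beta/M)j/M\) and \(\omega_k=(1-2\alpha/M)k\), with centered indices.
Put \(\gamma_M=\alpha+\beta-2\alpha\beta/M\) and \(\lambda=1-2\gamma_M/M\), so that \(x_j\omega_k=\lambda jk/M\).
The entries of \(\Mat A^*\Mat A/M\) at distance \(n\ge1\) from the diagonal equal \((-1)^{n+1}\kappa_n\), where
\begin{equation*}
\kappa_n=\frac{\sin(2\pi\gamma_Mn/M)}{M\sin(\pi\lambda n/M)}\ge\frac{\sin(2\pi\gamma_Mn/M)}{\pi(M-n+1)}\ge0 .
\end{equation*}
Let \(Q=M-N+2\) and \(L=\lfloor\sqrt{MQ}\rfloor\), so that \(L/M\to0\) and \(L/Q\to\infty\).
Choose \(\Mat c\) with signs alternating in \(k\), with modulus \(u_l=(l+Q)^{-1/2}\) at the indices \(\pm(\frac{N-1}2-l)\) for \(0\le l<L\), and with zeros elsewhere.
All off-diagonal terms of \(\|\Mat A\Mat c\|_2^2\) are nonpositive.
Keeping only those that couple the two ends gives
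\begin{equation*}
\frac{\|\Mat A\Mat c\|_2^2}{M\|\Mat c\|_2^2}\le1-\frac{(1-o(1))\sin2\pi(\alpha+\beta)}{\pi\sum_lu_l^2}\sum_{l,l'}\frac{u_lu_{l'}}{l+l'+Q}.
\end{equation*}
We have \(\sum_lu_l^2\le1+\log(1+L/Q)\), and the double sum is at least
\begin{equation*}
\int_Q^{Q+L}\!\!\int_Q^{Q+L}\frac{\mathrm ds\dd t}{\sqrt{st}\,(s+t)}=(\pi-o(1))\log(1+L/Q).
\end{equation*}
The quotient therefore has upper limit at most
\(1-\sin2\pi(\alpha+\beta)=(\cos\pi(\alpha+\beta)-\sin\pi(\alpha+\beta))^2\).
Theorem~\ref{thm:lower} supplies the matching lower bound.
The classes \(\cA_{M,N}(\alpha,\beta)\) increase with \(\alpha\) and \(\beta\), so the case \(\alpha+\beta>1/4\) follows from the case of equality.

\begin{proposition}\label{prop:optimal}
Fix \(0\le\alpha,\beta<1/2\).
If \(N\to\infty\) with \(M\ge N\) and \(M/N\to1\), then
\begin{equation*}
\min_{\Mat A\in\cA_{M,N}(\alpha,\beta)}\frac{\sigma_{\min}(\Mat A)}{\sqrt M}\longrightarrow\max\bigl\{0,\ \cos\pi(\alpha+\beta)-\sin\pi(\alpha+\beta)\bigr\}.
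\end{equation*}
\end{proposition}

\begin{thebibliography}{99}
\bibitem{ADL} O.~Asipchuk, L.~De Carli, and W.~Li, \textit{Concerning the stability of exponential systems and Fourier matrices}, J. Fourier Anal. Appl. (2025).
\bibitem{Balser} W.~Balser, \textit{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}, Springer, 2000.
\bibitem{CLZ} L.~Chen, R.~Lin, and H.~Zhang, \textit{Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling}, arXiv:2608.21960, 2026.
\bibitem{Garnett} J.~B. Garnett, \textit{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{Kadec} M.~I. Kadec, \textit{The exact value of the Paley--Wiener constant}, Dokl. Akad. Nauk SSSR, 155 (1964), pp.~1253--1254.
\bibitem{Kahane} J.-P. Kahane, \textit{Some Random Series of Functions}, 2nd ed., Cambridge University Press, 1985.
\bibitem{Levinson} N.~Levinson, \textit{Gap and Density Theorems}, American Mathematical Society, 1940.
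\bibitem{LL} Y.~Li and J.~Liu, \textit{A superfast direct solver for type-III inverse nonuniform discrete Fourier transform}, arXiv:2512.03733, 2025.
\bibitem{Marchenko} V.~A. Marchenko, \textit{Sturm--Liouville Operators and Applications}, Birkh\"auser, 1986.
\bibitem{MS} J.~Marzo and K.~Seip, \textit{The Kadets 1/4 theorem for polynomials}, Math. Scand., 104 (2009), pp.~311--318.
\bibitem{Pisier} G.~Pisier, \textit{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, Exp.~5.
\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}, \textit{Problems and Theorems in Analysis I}, Springer, 1972.
\bibitem{WEB} H.~Wilber, E.~N. Epperly, and A.~H. Barnett, \textit{Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semiseparable least squares}, SIAM J. Sci. Comput., 47 (2025), pp.~A1702--A1732.
\bibitem{YT} A.~Yu and A.~Townsend, \textit{On the stability of unevenly spaced samples for interpolation and quadrature}, BIT Numer. Math., 63 (2023); arXiv:2202.04722.
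\end{thebibliography}
\end{document}
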